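\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\oo}{\mathsf{o}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Computational Bernstein--von Mises Theorem for\\ Generative Models with Maximum Mean Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Bernstein--von Mises theorem describes the posterior through the maximum likelihood estimator and the Fisher information. In a generative model these may be impossible to compute, or may not exist. We prove a version for observers with bounded computation, in which they are replaced by a minimum maximum mean discrepancy (MMD) estimator and the MMD information metric. We assume $m$ IID observations, a smooth prior, a computable $\sqrt m$-consistent pilot estimator, and three bounded derivatives for the expectations of cheaply computable bounded statistics. No density is needed, and the number of parameters may grow as a small power of $m$. Given any diagnostic within the computational budget, an algorithm uses polynomially many simulations to learn a kernel for which the diagnostic cannot tell the resulting Gaussian from the true posterior. A non-uniform version defeats all such diagnostics at once. Consequently, a posterior approximation whose log-density is computable within the budget is either close in total variation to such a Gaussian, or is refuted by a diagnostic with polynomial overhead. These statements hold on average over the prior, and apply to some models whose true posterior is discrete. We also treat contamination of order $m^{-1/2}$. Locally around most parameter values, every robust fixed-width confidence interval for a linear functional that is computable within the budget is matched by a kernel of polynomially larger cost.
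\end{abstract}

\section{Introduction}

Let $\mathcal X\subseteq\RR^d$, and let $\PP_\theta=G_\theta^{\#}\mathbb U$, $\theta\in\RR^p$, be a generative model on $\mathcal X$. A draw from $\PP_\theta$ is obtained by applying a Borel generator $G_\theta$ to a latent variable with law $\mathbb U$. We observe an IID sample $y=(y_1,\dots,y_m)$ with empirical measure $\QQ^m$. For a regular model and a smooth prior, the Bernstein--von Mises theorem gives
\begin{equation}\label{eq:classical}
\text{posterior}\approx\mathcal N\big(\hat\theta^{\mathrm{MLE}},(mF)^{-1}\big),
\end{equation}
where $F$ is the Fisher information \citep[Chapter 10]{vdV}. This identifies the best estimator, its accuracy and the target of Bayesian computation. It is of limited use for an intractable generative model. Neither side need be computable, and if the $\PP_\theta$ are mutually singular then the right-hand side is undefined.

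For such models, \citet{Briol} studied the estimator which minimises $\MMD_k(\PP_\theta\|\QQ^m)$, the distance between the mean embeddings of the two measures for a kernel $k$. They proved asymptotic normality and robustness, and introduced the information metric of the MMD together with its natural gradient. They also showed that the kernel controls a trade-off between efficiency and robustness, and left kernels learned against an adversary \citep{LiMMD} for future work. Later papers give finite-sample robustness \citep{CA} and conditions for convergence of the optimisation \citep{Kang}. A basic question remains. Once the kernel has been chosen well, is there anything left in the data that another feasible method could extract?

A similar question arises in Bayesian practice. There, a conditional density $q(\theta\mid y)$ is trained on simulations \citep{PM}. It is then checked by asking whether a classifier can distinguish its draws from the parameters that generated the data \citep{YD}. Passing such checks does not make $q$ the true posterior, so one would like to know what it does imply.

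This paper answers both questions with one approximation. Suppose that expectations of cheap statistics are smooth in $\theta$, that the prior is smooth, and that a $\sqrt m$-consistent pilot estimator can be computed. Then, to an observer of bounded size,
\begin{equation}\label{eq:new}
\text{posterior is indistinguishable from }\mathcal N\big(\hat\theta^{\MMD},(mg_k)^{-1}\big).
\end{equation}
Here $k$ is a learned kernel, whose cost exceeds that of the observer by a polynomial factor, and $g_k$ is its information metric.

Earlier efficiency results for simulation-based estimators \citep{NP,KMP} require a regular likelihood, and a sieve or discriminator that approximates the density or likelihood ratio. Results on approximate posteriors work with prescribed summary statistics \citep{FMRR,FKDW}, or learn the summaries under the regularity conditions that give \eqref{eq:classical} \citep{LiTang}. We need no approximation of the likelihood, and \eqref{eq:new} can hold when \eqref{eq:classical} has no meaning.

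The closest ideas come from complexity theory. Building a simulator out of the tests that defeat it is the method of \citet{TTV}, with an algorithmic form in \citet{VZ}. Judging a predictor by indistinguishability is the viewpoint of \citet{OI}. \citet{JP} simulate any auxiliary variable given the data, at a cost exponential in its length. For $\theta$ this is exponential in $p$, and gives no information on the shape of the simulated law. \citet{MPV} use related methods to characterise the computational distinguishability of two product measures. Our result has polynomial cost in $p$, identifies the simulated posterior, and derives the local regularity that it needs. The contributions are as follows.
\begin{enumerate}
\item Section \ref{sec:alg} states the assumptions and gives an algorithm that learns a kernel from a diagnostic, using the generator as a black box.
\item Section \ref{sec:main} proves \eqref{eq:new} with finite-sample error bounds, on average over the prior. It deduces that computable posterior approximations which survive polynomially larger diagnostics are nearly Gaussian. It also shows that, locally and for linear functionals, kernels attain the whole feasible trade-off between interval length and robustness.
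\item Section \ref{sec:models} verifies the smoothness assumption for smooth generators observed with noise, and for a singular model with a fast scale.
\end{enumerate}

\section{Minimum MMD Estimators with Learned Kernels}\label{sec:alg}

\subsection{Programs and Assumptions}

A \emph{program of size $S$} is a sequence of at most $S$ additions, multiplications and tests $z\mapsto\mathbf 1\{z>0\}$, applied to real inputs and real constants. This covers Boolean circuits and ReLU networks. A program may have independent random inputs. Finitely many further Borel operations, such as $\exp$ and $\log$, may be allowed everywhere except in Proposition \ref{prop:fast}. We write $\PP g=\int g\,d\PP$, and $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms.

Throughout, $C$ is a sufficiently large absolute constant and
\begin{equation}\label{eq:standing}
B\ge1,\qquad 0<\eps\le\tfrac1{20},\qquad S\ge m\ge(pB/\eps)^C .
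\end{equation}
Unless stated otherwise, $\theta$ is drawn from a prior $\pi$ and $y\sim\PP_\theta^{\otimes m}$.

\begin{assumption}[Smoothness]\label{as:smooth}
For every deterministic program $w:\mathcal X\to[0,1]$ of size at most $Sm^5$, there is $\mu_w\in C^3(\RR^p)$ such that, for all $\theta$,
\[
|\PP_\theta w-\mu_w(\theta)|\le m^{-2},\qquad\|\nabla^2\mu_w(\theta)\|\le B,\qquad\|\nabla^3\mu_w(\theta)\|\le B .
\]
The prior has a $C^1$ density with $\int|\nabla\pi|\le B$.
\end{assumption}

\begin{assumption}[Pilot]\label{as:pilot}
A program $\tilde\theta$ of size at most $S$ satisfies $\Pr\{\sqrt m\,|\tilde\theta(y)-\theta|>B\}\le\eps$.
\end{assumption}

Assumption \ref{as:smooth} involves no density, score or moment. It does fail if a cheap statistic can detect a moving edge of the support. Some such restriction is needed: in the uniform location model, the posterior is nearly uniform on an interval whose ends are easy to compute.

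The pilot may be very inefficient. For example, suppose that a fixed kernel bounded by one has $\MMD(\PP_\theta\|\PP_{\theta'})\ge c\min(|\theta-\theta'|,1)$. By the first bound in Theorem 1 of \citet{Briol}, its minimum MMD estimator is accurate enough, with $B$ of order $c^{-1}\sqrt{\log(1/\eps)}$. That it can be computed within the budget remains an assumption.

\subsection{One Natural Gradient Step}

Set $\tau=pB/\eps^2$, $R=\tau\sqrt{p/\eps}$ and $\delta=\eps/R$. Let $\nu$ be $\mathcal N(0,\tau^2I)$ conditioned on $\{|h|\le R\}$. We perturb the pilot and localise around the result:
\[
\theta_0\sim\mathcal N\big(\tilde\theta(y),\tau^2I/m\big),\qquad P_h=\PP_{\theta_0+h/\sqrt m},\qquad P=P_0 .
\]
Derivatives are replaced by the finite differences $L_ig=\sqrt m\,(P_{e_i}g-Pg)$, $i=1,\dots,p$.

Let $f:\mathcal X\to[-M,M]^p$ be a feature map, where $M\le(pB\log m/\eps)^C$ is specified in the proof of Lemma \ref{lem:local}. Put $b=Pf$, $J=\Cov_P(f)$ and $D=(L_1f,\dots,L_pf)$. Let $\hat b,\hat J,\hat D$ be their empirical versions, each based on $m^7$ fresh simulations. Define
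\begin{equation}\label{eq:est}
V=(\hat J+\tau^{-2}I)^{-1},\qquad k(x,x')=f(x)^\top Vf(x'),\qquad\hat\theta(y)=\theta_0+V(\QQ^mf-\hat b),
\end{equation}
and let $\hat q(\cdot\mid y)$ be the density of $\mathcal N(\hat\theta(y),V/m)$. For this kernel,
\[
\MMD_k(\PP_\theta\|\QQ^m)=|V^{1/2}(\PP_\theta f-\QQ^mf)|,
\]
and the finite-difference information metric is $D^\top VD$. The algorithm will arrange that $D\approx V^{-1}$. The metric is then approximately $V^{-1}$, and $\hat\theta$ is approximately a natural gradient step of unit length from $\theta_0$.

\subsection{Learning the Kernel}

A \emph{critic} is a program $T(\theta,y)$ with values in $[0,1]$. It may also read $\hat\theta(y)$ and $\log\hat q(\theta\mid y)$, which we omit from the notation. With $\xi\sim\mathcal N(0,I)$, it defines the randomised test
\[
W_T(h,y)=T\big(\theta_0+h/\sqrt m,\,y\big)-T\big(\hat\theta(y)+V^{1/2}\xi/\sqrt m,\,y\big).
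\]
Its \emph{advantage} $\mathrm{adv}(T)$ is the mean of $W_T$ when $h\sim\nu$ and $y\sim P_h^{\otimes m}$, with $\theta_0,f,\hat b,V$ held fixed.

We compare the model with the exponential family $\tilde P_h(dx)\propto e^{h\cdot f(x)/\sqrt m}P(dx)$, which can be sampled by rejection. Any test $W(h,y)\in[-1,1]$ \emph{generates a direction} as follows. Draw $h\sim\nu$, a uniform $t\in(0,1)$, a uniform index $j\le m$, a point $x'\sim P$, and a data set $z$ of $m$ independent points from $tP_h+(1-t)\tilde P_h$. Draw and fix the random inputs of $W$. Writing $z^{j\leftarrow x}$ for $z$ with its $j$th point replaced by $x$, the direction is the function
\begin{equation}\label{eq:dir}
\phi(x)=\sqrt m\,h\,\big\{W(h,z^{j\leftarrow x})-W(h,z^{j\leftarrow x'})\big\}.
\end{equation}

Given a critic $T$, the algorithm starts from $f=0$ and repeatedly applies the first of these rules whose condition holds.
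\begin{enumerate}
\item[(a)] If $\|V\|>4B^2$, let $\phi$ be generated by $W_{T_0}$, where $T_0(\theta,y)=\mathbf 1\{\sqrt m|\tilde\theta(y)-\theta|\le B\}$.
\item[(b)] If $U=V^{1/2}(\hat D-\hat J)$ has $\|U\|_F>2\delta$, let $\phi=U^\top V^{1/2}(f-\hat b)/\|U\|_F$.
\item[(c)] If an estimate of $\mathrm{adv}(T)$ from $m^7$ simulated data sets exceeds $7\eps$ in absolute value, let $\phi$ be generated by $\pm W_T$, with the sign of the estimate.
\item[(d)] Otherwise stop and return \eqref{eq:est}.
\end{enumerate}
In cases (a)--(c), it replaces $f$ by $f+\gamma\phi$, clips each coordinate to $[-M,M]$, and recomputes $\hat b,\hat J,\hat D$. Here $N=m^2$ and $\gamma=M\sqrt p/(2R\sqrt{mN})$. It stops in any case after $N$ updates. Given a list of critics, it treats them in turn, each time continuing from the current state, with a total of at most $N$ updates.

For a list of at most $m^3$ critics, the expected number of calls to the generator, pilot and critics is at most $m^C$. The same holds for the number of elementary scalar and $p\times p$ matrix operations. The algorithm does not use the prior.

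\section{Behaviour of the Estimators}\label{sec:main}

The proofs are in the supplementary material. Expectations include the randomness of the algorithm.

\subsection{The Bernstein--von Mises Theorem}

\begin{theorem}[Computational Bernstein--von Mises]\label{thm:bvm}
Suppose that \eqref{eq:standing} and Assumptions \ref{as:smooth} and \ref{as:pilot} hold. Run the algorithm with any critic $T$ of size at most $S$. Then $f$ is a program of size at most $Sm^3$, and the following hold.
\begin{enumerate}
\item[(i)] If $\theta'$ is drawn from $\mathcal N(\hat\theta,V/m)$, then $|\EE T(\theta,y)-\EE T(\theta',y)|\le C\eps$.
\item[(ii)] With the supremum taken over convex Borel sets,
\[
\int\sup_K\Big|\Pr\big\{\sqrt m\,V^{-1/2}(\hat\theta-\theta)\in K\bigm|\theta\big\}-\mathcal N(0,I)(K)\Big|\,\pi(d\theta)\le C\eps .
\]
\item[(iii)] With probability at least $1-C\eps$, the ball of radius $R/\sqrt m$ about $\theta_0$ contains $\hat\theta$, and every $\vartheta$ in this ball satisfies
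\[
\Big|\MMD_k(\PP_\vartheta\|\QQ^m)-|V^{-1/2}(\vartheta-\hat\theta)|\Big|\le5\eps/\sqrt m .
\]
\end{enumerate}
Moreover, there is a list of at most $m^3$ critics of size at most $S$ for which the output satisfies (ii) and (iii), and satisfies (i) for every critic of size at most $S$.
\end{theorem}

Given $y$, the true parameter is a draw from the posterior, so (i) is the precise form of \eqref{eq:new}. By (iii), $\hat\theta$ is within $10\eps$ standard errors of any minimiser of the MMD over the ball, and $V^{-1}$ is the MMD metric at this scale. Part (ii) gives frequentist confidence ellipsoids at most parameter values. The dimensions of the data and of the latent variable enter only through $B$ and $S$. The list in the last statement depends on the model and prior, and is only shown to exist. For a given critic the procedure is explicit.

The estimator can also keep the robustness of the pilot. Replace $\hat\theta$ by $\tilde\theta$ whenever they differ by more than $2R/\sqrt m$. Under the model this happens with probability $O(\eps)$. On any data set, however corrupted, the error then exceeds that of the pilot by at most $2R/\sqrt m$.

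\subsection{Posterior Approximations}

Theorem \ref{thm:bvm} constructs one approximation that passes diagnostics. The next result shows that all of them have this form, provided that the diagnostic may be polynomially more expensive than the approximation.

\begin{theorem}[Gaussian or Refutable]\label{thm:npe}
Under the assumptions of Theorem \ref{thm:bvm}, let $q(\theta\mid y)$ be any positive conditional density whose logarithm is a deterministic program of size at most $S/2$. Run the algorithm with $T=\mathbf 1\{\log q>\log\hat q\}$, and put
\[
\Delta=\EE\TV\big(q(\cdot\mid y),\,\mathcal N(\hat\theta,V/m)\big)-C\eps .
\]
If $\theta_q\sim q(\cdot\mid y)$, then $\EE T(\theta_q,y)-\EE T(\theta,y)\ge\Delta$. If $\Delta>0$, the density $q'\propto q\,e^{-4\Delta T}$ satisfies $\EE\log\{q'(\theta\mid y)/q(\theta\mid y)\}\ge2\Delta^2$.
\end{theorem}

Suppose that a trained network passes this diagnostic, or that this reweighting barely improves its training loss. Then it is nearly Gaussian, and its centre is nearly a minimum MMD estimator based on $p$ features of single observations. No condition is placed on how the network was trained, and it need not be close to the true posterior.

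\subsection{Efficiency and Robustness}

A competing estimator can also serve as a critic.

\begin{corollary}[Comparison of Risks]\label{cor:risk}
Under the assumptions of Theorem \ref{thm:bvm}, let $A$ be an estimator and let $\ell:\RR^p\to[0,1]$ be a symmetric loss with convex sublevel sets, both programs of size at most $S/4$. For an explicit critic built from $A$ and $\ell$,
\[
\EE\,\ell\big(\sqrt m(\hat\theta-\theta)\big)\le\EE\,\ell\big(\sqrt m(A(y)-\theta)\big)+2C\eps .
\]
\end{corollary}

We now turn to misspecification, using the confidence criterion of \citet{Huber} and the shrinking neighbourhoods of \citet{Rieder}. Fix a point $\theta_0$, a unit vector $v$ and a contamination level $r$. An estimator $A$ of $v\cdot\theta$ is \emph{$(a,\alpha)$-accurate up to radius $R'$} if each of the events
\[
\sqrt m(A-v\cdot\theta)\ge a,\qquad\sqrt m(A-v\cdot\theta)\le-a
\]
has probability at most $\alpha$ whenever $\theta=\theta_0+h/\sqrt m$ with $|h|\le R'$, and the data are IID from
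\[
\QQ=(1-r/\sqrt m)P_h+(r/\sqrt m)\mathbb H
\]
for an arbitrary probability measure $\mathbb H$. At this scale, both bias and variance contribute to the half-length $a$.

\begin{theorem}[Trade-off between Efficiency and Robustness]\label{thm:robust}
Suppose that \eqref{eq:standing} and Assumption \ref{as:smooth} hold. There is a set $\Theta_0$ with $\pi(\Theta_0)\ge1-\eps$ such that the following is true for all $\theta_0\in\Theta_0$, unit vectors $v$, $r\in(0,B]$, $a\ge1/B$ and $\alpha\le1/4$. If some program of size at most $S$ is $(a,\alpha)$-accurate up to radius $R$, then there are a bounded program $\psi_*$ of size at most $Sm^4$ and a constant $c_0$ such that
\begin{enumerate}
\item[(i)] $|\sqrt m\,P_h\psi_*-v\cdot h|\le C\eps a$ for $|h|\le B$;
\item[(ii)] $v\cdot\theta_0+\QQ^m\psi_*-c_0$ is $\big((1+C\eps)a,\ \alpha+3\eps\big)$-accurate up to radius $B$.
\end{enumerate}
\end{theorem}

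By (i), the MMD for the kernel $\psi_*(x)\psi_*(x')$ is locally $|v\cdot(\theta-\theta_0)-\QQ^m\psi_*|$, up to $C\eps a/\sqrt m$. The estimator in (ii) is therefore the minimum MMD estimate of $v\cdot\theta$ to this accuracy, shifted to centre its range of bias. Unlike Theorem \ref{thm:bvm}, this is a local existence result: the kernel depends on $\theta_0$ and on the accuracy requirement.

\section{Regular and Singular Models}\label{sec:models}

Observation noise makes Assumption \ref{as:smooth} hold for all statistics, whatever their cost.

\begin{proposition}[Noisy Generators]\label{prop:noise}
Let $\PP_\theta$ be the law of $G_\theta(u)+\sigma Z$, with $u\sim\mathbb U$ and an independent $Z\sim\mathcal N(0,I_d)$. Suppose that $G$ is $C^3$ in $\theta$, with $\|\nabla^j_\theta G_\theta(u)\|\le K(u)$ for $j=1,2,3$ and all $\theta$. Then the condition on the model in Assumption \ref{as:smooth} holds for all $S$ and $m$ whenever $B\ge C\,\mathbb U(1+K/\sigma)^3$. The same is true after any measurable transformation of the data that does not depend on $\theta$.
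\end{proposition}

The assumption also allows models that are as far as possible from regular. The following one has a fast scale, in the spirit of the multiscale example of \citet{Briol}.

\begin{proposition}[A Singular Model]\label{prop:fast}
Let $p=1$, and let $\PP_\theta$ be the law of $(\theta+Z,\ u,\ Ku+\theta\bmod1)$, where $Z\sim\mathcal N(0,1)$ and $u\sim\mathrm{Unif}[0,1)$ are independent. For all $S$ and $m$, the condition on the model in Assumption \ref{as:smooth} holds with $B=3$ for every sufficiently large integer $K$.
\end{proposition}

Here one observation determines $\theta$ modulo one. Nearby laws are mutually singular, there is no Fisher information, and the true posterior is discrete. It is thus at total variation distance one from every Gaussian density. The mean of the first coordinates is a pilot, so Theorem \ref{thm:bvm} applies with $B$ of order $\sqrt{\log(1/\eps)}$ and a standard normal prior. The normality in this example is produced entirely by the limit on computation.

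\section{Conclusion}

Given smooth expectations and a $\sqrt m$-consistent pilot, a minimum MMD estimator with a learned kernel plays the role of the maximum likelihood estimator for bounded observers. Its information metric plays the role of the Fisher information. The polynomial costs are large and we have not optimised them. Nor have we addressed the global optimisation needed for a pilot, or dependent observations. It would be useful to know whether jointly trained networks can realise the construction at a practical cost.

\appendix
\begin{center}{\Large\textbf{Supplementary Material}}\end{center}

Appendix \ref{app:local} derives two local estimates from Assumption \ref{as:smooth}. Appendix \ref{app:alg} analyses the updates. Appendix \ref{app:main} proves the main results, and Appendix \ref{app:models} treats the examples.

Put $\Lambda=pB\log m/\eps$ and $\eta=\eps\delta/(8pR)$. The letter $c$ in an exponent denotes an absolute constant that does not depend on $C$. We write $\oo$ for a quantity whose norm is at most $\Lambda^c/\sqrt m$. By \eqref{eq:standing}, $m$ exceeds any prescribed power of $\Lambda$ once $C$ is large, so $\oo$ is smaller than any prescribed power of $1/\Lambda$. We use this only finitely many times.

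A function is \emph{admissible} if it is a bounded deterministic program of size at most $Sm^4$. A direction evaluated at $x$ uses $f$ only through $f(x)$, since the values of $f$ at the other simulated points are constants. Each update therefore adds $O(S+p^2)$ operations. Hence $f$ has size at most $Sm^3$. For the same reason, the average of all directions used in a run is admissible, and so is an average of $m$ directions generated from the same $f$.

\section{Local Regularity from Smoothness}\label{app:local}

Write $\zeta=m^{-2}$. Taylor's formula over a unit step gives $|\nabla\mu_w|\le1+2\zeta+B/2\le2B$. Thus, for every $w$ in Assumption \ref{as:smooth},
\begin{equation}\label{eq:lip}
|L_iw|\le3B,\qquad P_hw-Pw=\oo\quad(|h|\le R).
\end{equation}
By rescaling, the second bound also holds for admissible functions bounded by $\Lambda^c$ and for products of two such functions.

Smoothness alone does not give normality at a given point. An event of probability $(\theta-\theta_0)^2$ has smooth probability, but produces Poisson counts at scale $m^{-1/2}$. The next lemma shows that this can occur only at few $\theta_0$. It is a quantitative relative, for a restricted class of tests, of the almost-everywhere differentiability in quadratic mean of \citet{LC}. Let $\|g\|_2$ be the $L^2(P)$ norm, and put
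\[
\|g\|_*=\|g\|_2+m^{-1/2}\sup|g| .
\]

\begin{lemma}[Local Estimates]\label{lem:local}
Under Assumption \ref{as:smooth}, there are $M\le\Lambda^c$ and a set $\Theta_0$ with $\pi(\Theta_0)\ge1-\eps$ such that, for $\theta_0\in\Theta_0$, every admissible real function $g$, every $i$ and every $|h|\le R$,
\begin{align}
|L_ig|&\le M\,P|g|+\eta\|g\|_*,\label{eq:L1}\\
\big|\sqrt m(P_hg-Pg)-h\cdot Lg\big|&\le\eta\|g\|_* .\label{eq:L2}
\end{align}
\end{lemma}

\begin{proof}
Define
\[
\beta=\Big(\frac{\eta}{12pR^2\log m}\Big)^2,\quad\kappa=\frac\beta{4p},\quad n=\Big\lceil\frac{4B}\kappa\Big\rceil,\quad\rho=\frac1{20n^2},\quad\sigma=\frac{\eps\rho}{4npB},\quad\omega=\frac{\rho^2\sigma^2}4,
\]
and $M=3B/\omega$. All of these lie between $\Lambda^{-c}$ and $\Lambda^c$, and $\zeta\le\omega/2\le\rho^3$. Let $\mathcal W$ consist of the deterministic programs of size at most $2Sm^4$, clipped to $[0,1]$. Assumption \ref{as:smooth} applies to maxima and minima of up to $n$ members of $\mathcal W$.

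Write $\Delta_iw(\theta)=\PP_{\theta+\rho e_i}w-2\PP_\theta w+\PP_{\theta-\rho e_i}w$. Call $\theta$ \emph{$i$-bad} if some $w\in\mathcal W$ has
\[
\PP_\theta w\le\omega\qquad\text{and}\qquad\Delta_iw(\theta)\ge\kappa\rho^2 .
\]
Programs of bounded size have finitely many shapes, each parametrised by finitely many constants. The $i$-bad set is therefore a projection of a Borel set, and is universally measurable.

\emph{Step 1: bad points are sparse.} We claim that a segment of length $\rho$ parallel to $e_i$ cannot contain $n$ points that are $i$-bad and at mutual distances at least $\sigma$. Suppose that it does. Parametrise its line so that the points are $t_1,\dots,t_n\in[0,\rho]$, and let $w_1,\dots,w_n$ be their witnesses.

For $j\ne l$, let $\varphi$ be the restriction of $\mu_{\min(w_j,w_l)}+\zeta$ to the line. Then $\varphi\ge0$ and $|\varphi''|\le B$, which imply $\varphi'^2\le2B\varphi$. At $t_j$ and $t_l$ we have $\varphi\le2\omega$, and hence $|\varphi'|\le B\rho\sigma$. By the mean value theorem, $|\varphi''|\le2B\rho$ somewhere between these points. Since $|\varphi'''|\le B$, we get $|\varphi''|\le4B\rho$ on $[-\rho,\rho]$. Expanding about $t_j$ now gives
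\[
\PP_t\min(w_j,w_l)\le\varphi(t)\le2\omega+2B\rho^2\sigma+8B\rho^3\le11B\rho^3\qquad(|t|\le\rho).
\]
The bound on third derivatives also gives $\Delta_iw_j(0)\ge\kappa\rho^2-B\rho^3-8\zeta$. Let $\bar w=\max_jw_j$. Since
\[
0\le\sum_jw_j-\bar w\le\sum_{j<l}\min(w_j,w_l),
\]
we obtain
\[
\Delta_i\bar w(0)\ge n(\kappa\rho^2-9B\rho^3)-11n^2B\rho^3\ge4B\rho^2-20n^2B\rho^3=3B\rho^2 .
\]
But Assumption \ref{as:smooth} gives $\Delta_i\bar w(0)\le B\rho^2+4\zeta\le2B\rho^2$. This proves the claim.

The $i$-bad part of each such segment thus has length at most $2n\sigma$. On the segment, $\max\pi\le\rho^{-1}\int\pi+\int|\partial_i\pi|$. Summing over segments and integrating over lines, the $i$-bad set has prior mass at most $2n\sigma(\rho^{-1}+B)\le\eps/p$. Let $\Theta_0$ be the set of points that are not $i$-bad for any $i$.

\emph{Step 2: rare events have small curvature.} Let $\theta_0\in\Theta_0$, and let $w\in\mathcal W$ have $Pw\le\omega$. In any direction, the second difference of $\PP_\theta w$ with step $\rho$ differs from $\rho^2$ times the second derivative of $\mu_w$ by at most $5B\rho^3$. The diagonal entries of $\nabla^2\mu_w(\theta_0)$ are therefore at most $2\kappa$. As $w\ge0$, every second difference at $\theta_0$ is at least $-2\omega$, so all eigenvalues are at least $-\kappa$. Hence $\|\nabla^2\mu_w(\theta_0)\|\le3p\kappa$, and $\|\nabla^2\mu_w\|\le\beta$ within distance $\kappa/B$ of $\theta_0$. Taylor's formula gives, for $|h|\le R$,
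\begin{equation}\label{eq:taylor}
\big|\sqrt m(P_hw-Pw)-h\cdot\nabla\mu_w(\theta_0)\big|\le\beta\max(|h|^2,1)/\sqrt m .
\end{equation}

\emph{Step 3: the two estimates.} By scaling and splitting $g$ into positive and negative parts, it suffices to treat $g\ge0$ with $\|g\|_*\le1$, and to obtain errors of at most $\eta/2$.

The function $w=g/\sqrt m$ lies in $\mathcal W$ and has $Pw\le m^{-1/2}\le\omega$. Applying \eqref{eq:taylor} at $h$ and at each $e_i$ bounds the left side of \eqref{eq:L2} by $2\beta pR^2\le\eta/2$.

For \eqref{eq:L1}, write $g=\sum_j2^jw_j$, where
\[
w_0=\min(g,1),\qquad2^jw_j=\min(g,2^j)-\min(g,2^{j-1})\quad(1\le j\le\lceil\log_2\sqrt m\rceil).
\]
There are at most $\log m$ terms. Each $w_j$ lies in $\mathcal W$, and $Pw_j\le2\cdot4^{-j}$ by Markov's inequality for $g^2$. If $Pw_j>\omega$, then $|L_iw_j|\le M\,Pw_j$ by \eqref{eq:lip}. Otherwise, use Step 2 and the non-negativity of $\mu_{w_j}+\zeta$ at $\theta_0\pm te_i$, with $t=\min(\kappa/B,\,2^{-j}\beta^{-1/2})$. This gives
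\[
|\partial_i\mu_{w_j}(\theta_0)|\le\frac{Pw_j+2\zeta}t+\frac{\beta t}2\le\frac B\kappa Pw_j+4\cdot2^{-j}\sqrt\beta .
\]
By \eqref{eq:taylor}, passing from $\partial_i\mu_{w_j}$ to $L_iw_j$ adds at most $\beta/\sqrt m\le2\cdot2^{-j}\sqrt\beta$. Summing over $j$, we find $|L_ig|\le M\,Pg+6\sqrt\beta\log m\le M\,Pg+\eta/2$.
\end{proof}

\section{Analysis of the Updates}\label{app:alg}

Fix $\theta_0\in\Theta_0$. Call an estimate \emph{accurate} if its error is at most $m^{-2}$, in the Euclidean or Frobenius norm. By Hoeffding's inequality and a union bound, all estimates in a run with at most $m^3$ critics are accurate with probability $1-\oo$.

\begin{lemma}[Posterior of the Exponential Family]\label{lem:tilt}
Suppose that $\hat b$ and $\hat J$ are accurate. If $h\sim\nu$ and $y\sim\tilde P_h^{\otimes m}$, then $|\EE W_T(h,y)|\le5\eps$ for every critic $T$.
\end{lemma}

\begin{proof}
Put $Z=\sqrt m(\QQ^mf-\hat b)$ and $\hat h=VZ$. The third derivatives of $z\mapsto\log Pe^{z\cdot f}$ are bounded by $\Lambda^c$, because $f$ is bounded. Uniformly in $y$ and $|h|\le R$, the log-likelihood relative to $P^{\otimes m}$ is therefore
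\[
h\cdot Z-\tfrac12h^\top\hat Jh+\oo .
\]
So the posterior of $h$ is within $\oo$ in total variation of $\mathcal N(\hat h,V)$ conditioned on $\{|h|\le R\}$.

Given $h$, the vector $Z$ has mean $\hat Jh+\oo$ and covariance $\hat J+\oo$. Also $\|V\hat J\|\le1$ and $V\hat JV\preceq V\preceq\tau^2I$. Hence
\[
\EE|\hat h+V^{1/2}\xi|^2\le\EE|h|^2+2p\tau^2+\oo\le4p\tau^2=4\eps R^2 .
\]
By Markov's inequality, removing the conditioning costs at most $4\eps$ on average.
\end{proof}

Define the \emph{gain} of a direction $\phi:\mathcal X\to\RR^p$ at $f$ by
\[
\Gamma_f(\phi)=\sum_{i=1}^p\big\{L_i\phi_i-\Cov_P(f_i,\phi_i)\big\}.
\]
If the model had a score, this would approximate the correlation of $\phi$ with the difference between the score and $f$.

\begin{lemma}[Tests Generate Gain]\label{lem:gain}
Let $\phi$ be generated by a test $W$ as in \eqref{eq:dir}, with $h$ drawn from any law on $\{|h|\le R\}$. Suppose that, as a function of one observation $x$, the test takes $O(S+p^2)$ operations given $f(x)$. Then $\sup|\phi|\le2R\sqrt m$, the mean $\bar\phi=\EE\phi$ satisfies $P\bar\phi=0$ and $\|\bar\phi\|_2\le3R$, and
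\[
\Big|\EE\Gamma_f(\phi)-\EE_h\big[P_h^{\otimes m}W-\tilde P_h^{\otimes m}W\big]\Big|\le8\eta .
\]
\end{lemma}

\begin{proof}
The first bound is immediate. Fix $h$ and $t$, and let $\mathbb M_t=tP_h+(1-t)\tilde P_h$. Under $z\sim\mathbb M_t^{\otimes m}$, let $g_j(x)=\EE[W(h,z)\mid z_j=x]$ be the projections of \citet{Haj}, and put
\[
g=m^{-1/2}\sum_{j=1}^m(g_j-Pg_j).
\]
Then $\EE[\phi\mid h,t]=hg$ and $Pg=0$. The centred variables $g_j(z_j)$ are orthogonal projections of $W$ onto orthogonal subspaces, so $\sum_j\Var_{\mathbb M_t}(g_j)\le1$. By Cauchy--Schwarz, $\Var_{\mathbb M_t}(g)\le1$. Since $P\le2\tilde P_h\le2\mathbb M_t/(1-t)$, we have $\|g\|_2\le\sqrt{2/(1-t)}$. The integral of this bound over $t$ is less than $3$, which proves the statements about $\bar\phi$.

By the product rule,
\begin{equation}\label{eq:path}
\frac d{dt}\,\mathbb M_t^{\otimes m}W=\sum_j(P_h-\tilde P_h)g_j=\sqrt m\,(P_hg-\tilde P_hg).
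\end{equation}
Uniformly on $\mathcal X$ we have $d\tilde P_h/dP=1+h\cdot(f-b)/\sqrt m+\oo/\sqrt m$. Therefore
\[
\sqrt m\,\tilde P_hg=\Cov_P(h\cdot f,g)+\oo\,\|g\|_2 .
\]
The function $g$ need not be admissible. Let $\hat g$ be the average of $m$ independent copies, given $(h,t)$, of the scalar factor $\sqrt m\{\cdots\}$ in \eqref{eq:dir}. It is admissible, has mean $g$, and is bounded by $2\sqrt m$. Thus $\EE\|\hat g-g\|_2\le2$ and $\EE\|\hat g\|_*\le\|g\|_2+4$. Applying \eqref{eq:L2} to $\hat g$ and taking expectations gives
\[
|\sqrt m\,P_hg-h\cdot Lg|\le\eta(\|g\|_2+4).
\]
Hence \eqref{eq:path} differs from $\Gamma_f(hg)$ by at most $\eta(\|g\|_2+4)+\oo\,\|g\|_2$. Integrate over $t$ and $h$.
\end{proof}

\begin{lemma}[Total Gain]\label{lem:regret}
Let $f_1=0$, and let $f_{s+1}$ be $f_s+\gamma\phi_s$ clipped to $[-M,M]^p$, for $s\le N$. Suppose that $\sup|\phi_s|\le2R\sqrt m$ and that $\Psi=N^{-1}\sum_s\phi_s$ is admissible. Suppose also that the conditional mean $\bar\phi_s$ of $\phi_s$ given the past satisfies $\|\bar\phi_s\|_2\le3R$ and $P\bar\phi_s=\oo$. Then
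\[
\sum_{s=1}^N\EE\Gamma_{f_s}(\phi_s)\le\eps\delta N .
\]
\end{lemma}

\begin{proof}
We apply the regret bound of \citet{Zin} at each $x$. For $z\in[-M,M]^p$, clipping does not increase the distance to $z$, so
\[
2\gamma\,\phi_s\cdot(z-f_s)\le|f_s-z|^2-|f_{s+1}-z|^2+\gamma^2|\phi_s|^2 .
\]
Sum over $s$, choose $z_i=M\operatorname{sign}\Psi_i(x)$, and integrate against $P$. This gives
\[
M\sum_iP|\Psi_i|-\frac1N\sum_sP(\phi_s\cdot f_s)\le2MR\sqrt{pm/N}=\oo .
\]
By \eqref{eq:L1}, $\sum_iL_i\Psi_i\le M\sum_iP|\Psi_i|+\eta\sum_i\|\Psi_i\|_*$. The martingale differences $\phi_s-\bar\phi_s$ are orthogonal, so $\EE\|\Psi\|_2\le3R+2R\sqrt{m/N}$ and $\EE\sum_i\|\Psi_i\|_*\le7pR$. Finally, $\EE[P\phi_s\cdot Pf_s]=\oo$, so inner products may be replaced by covariances. The average expected gain is thus at most $7pR\eta+\oo\le\eps\delta$.
\end{proof}

\section{Proofs of Main Results}\label{app:main}

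\subsection{Proof of Theorem \ref{thm:bvm}}

We prove (i)--(iii) for a run with any list of at most $m^3$ critics, with $T$ the last of them.

\emph{Step 1: decoupling.} Compare three laws of $(\theta,y,\theta_0)$, writing $h=\sqrt m(\theta-\theta_0)$. Law I is the actual one. Under law II, $\theta\sim\pi$ and $h\sim\nu$ are independent. Under law III, $\theta_0\sim\pi$ and $h\sim\nu$ are independent. Under both II and III, $y\sim\PP_\theta^{\otimes m}$ given $(\theta,\theta_0)$.

The pilot fails with probability at most $\eps$. When it does not, centring the law of $\theta_0$ at $\theta$ instead of $\tilde\theta$ costs at most $B/\tau\le\eps$ in total variation. Conditioning on $|h|\le R$ costs at most $p\tau^2/R^2=\eps$. Hence $\TV(\mathrm I,\mathrm{II})\le3\eps$. Under II, the pair $(\theta_0,h)$ has density $\pi(\theta_0+h/\sqrt m)\nu(h)$, so $\TV(\mathrm{II},\mathrm{III})\le BR/\sqrt m=\oo$.

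The learning stage sees the data only through $\theta_0$. Under II and III, the data are therefore IID from $P_h$ given $\theta_0$, $h$ and the whole learning stage.

\emph{Step 2: termination.} Work under III. Let $e(\theta_0)$ be the conditional probability that $T_0(\theta,y)=0$. Its mean is at most $\eps+\oo$, so $e(\theta_0)>1/4$ with probability at most $5\eps$. Fix $\theta_0\in\Theta_0$ with $e(\theta_0)\le1/4$. We show that, while the estimates are accurate, each update has conditional expected gain at least $\delta$.

In case (a), the Gaussian $V^{1/2}\xi$ has standard deviation above $2B$ in some direction. It thus gives mass at most $(2\pi)^{-1/2}<0.4$ to any ball of radius $B$. So $\mathrm{adv}(T_0)\ge0.35\ge7\eps$. In case (c), the signed advantage is at least $7\eps-m^{-2}$. In both cases, Lemmas \ref{lem:tilt} and \ref{lem:gain} give an expected gain of at least $2\eps-m^{-2}-8\eta\ge\delta$.

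In case (b), the gain is
\[
\operatorname{tr}\big\{U^\top V^{1/2}(D-J)\big\}/\|U\|_F\ge2\delta-\oo\ge\delta .
\]
This direction has $\sup|\phi|\le\Lambda^c$ and $P\phi=\oo$. It also has $\|\phi\|_2\le1+\oo$, because $V^{1/2}\hat JV^{1/2}\preceq I$.

Set $\phi_s=0$ after the run ends or an estimate is inaccurate. By Lemma \ref{lem:regret}, the expected number of updates made before then is at most $\eps N$. Call the run \emph{successful} if $\theta_0\in\Theta_0$, $e(\theta_0)\le1/4$, all estimates are accurate, and fewer than $N$ updates occur. By Markov's inequality, failure has probability at most $7\eps+\oo\le8\eps$, under III and also under II.

A successful run stops by rule (d). Its output satisfies
\begin{equation}\label{eq:stop}
\|V\|\le4B^2,\qquad\|V^{1/2}(D-\hat J)\|\le2\delta+\oo,\qquad|\mathrm{adv}(T)|\le8\eps .
\end{equation}
Thus $|\EE W_T|\le16\eps$ under III, and Step 1 gives (i).

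\emph{Step 3: normality and the MMD.} Consider a successful run and put $\tilde f=V^{1/2}(f-b)$. Then $\|v\cdot\tilde f\|_*\le2$ for all unit vectors $v$. For $|h|\le R$,
\begin{align*}
\sqrt m\,V^{1/2}(P_hf-\hat b)-V^{-1/2}h={}&\big(\sqrt m\,P_h\tilde f-V^{1/2}Dh\big)\\
&+V^{1/2}(D-\hat J)h-\tau^{-2}V^{1/2}h+\oo .
\end{align*}
By \eqref{eq:L2} and \eqref{eq:stop}, the three terms have norms at most $2\eta$, $2\eps+\oo$ and $2BR/\tau^2\le2\eps$. Therefore
\begin{equation}\label{eq:key}
\big|\sqrt m\,V^{1/2}(P_hf-\hat b)-V^{-1/2}h\big|\le5\eps\qquad(|h|\le R).
\end{equation}
With $\hat h=\sqrt m(\hat\theta-\theta_0)$, we have $\sqrt m\,V^{1/2}(\QQ^mf-\hat b)=V^{-1/2}\hat h$. Subtracting this identity in \eqref{eq:key} gives the inequality in (iii).

Now work under II, and condition on $\theta$, $h$ and a successful run. By \eqref{eq:key}, the vector $V^{-1/2}(\hat h-h)$ equals $\sqrt m(\QQ^m-P_h)\tilde f$ plus a constant of norm at most $5\eps$. By \eqref{eq:lip},
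\[
\Cov_{P_h}(\tilde f)=I-\tau^{-2}V+\oo,
\]
which is within $\eps$ of $I$ in Frobenius norm. For IID centred vectors $X_j\in\RR^p$ with identity covariance, \citet{Ben} bounds the error of the normal approximation over convex sets by $400p^{1/4}\EE|X_1|^3/\sqrt m$. Here this is $\oo$. By Pinsker's inequality, correcting the mean and covariance costs $O(\eps)$. Laws I and II have the same $\theta$-marginal, so their conditional laws given $\theta$ are within $3\eps$ on average. This proves (ii).

The same moment bounds and $\|V\|\le4B^2$ give $\EE[|\hat h|^2;\text{success}]\le3p\tau^2$. Hence $|\hat h|\le R$ with probability $1-O(\eps)$, which completes (iii).

\emph{Step 4: all critics.} Work under III, and begin with the list consisting of a constant critic. If some critic $T$ of size at most $S$ has $|\EE W_T|>18\eps$ against the output of the current list, append it. With probability greater than $10\eps$, that output has $|\mathrm{adv}(T)|>8\eps$. The extended run fails with probability at most $8\eps$. So with probability at least $2\eps$, the new critic causes an update by rule (c).

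Each extension thus raises the expected number of updates by at least $2\eps$. That number never exceeds $N$, so the process ends after at most $N/(2\eps)\le m^3-2$ extensions. For the final list, $|\EE W_T|\le18\eps$ for every critic of size at most $S$. Step 1 transfers this to law I. \qed

\subsection{Proofs of Theorem \ref{thm:npe} and Corollary \ref{cor:risk}}

For $T=\mathbf 1\{q>\hat q\}$, we have $\EE\TV(q,\hat q)=\EE T(\theta_q,y)-\EE T(\theta',y)$. Theorem \ref{thm:bvm}(i) gives the first claim. For $\lambda>0$ and $q'\propto qe^{-\lambda T}$, apply Hoeffding's lemma to the normalising constant:
\[
\EE\log\frac{q'(\theta\mid y)}{q(\theta\mid y)}\ge\lambda\{\EE T(\theta_q,y)-\EE T(\theta,y)\}-\frac{\lambda^2}8\ge\lambda\Delta-\frac{\lambda^2}8 .
\]
Taking $\lambda=4\Delta$ proves the second claim.

For the corollary, use the critic
\[
T=\tfrac12\big\{1+\ell(\sqrt m(\hat\theta-\theta))-\ell(\sqrt m(A(y)-\theta))\big\}.
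\]
By \citet{And}, shifting a centred Gaussian cannot increase the probability of a symmetric convex set. Hence $\EE T(\theta',y)\le\frac12$, and Theorem \ref{thm:bvm}(i) gives the result. \qed

\subsection{Proof of Theorem \ref{thm:robust}}

Take $\Theta_0$ from Lemma \ref{lem:local}, and let $A$ be the accurate program. Let $\Phi$ be the standard normal distribution function, and put $z=\Phi^{-1}(1-\alpha-2\eps)$. Then $1/3\le z\le\eps^{-1/2}$. We use the updates of Lemma \ref{lem:regret} with new directions and exact expectations.

\emph{Step 1: a clipped feature.} Given $f$ and $\mathbf c\in\RR^p$, put $\varphi=\mathbf c\cdot(f-b)$. Let $t_\pm\ge0$ be minimal such that $P(\pm\varphi-t_\pm)_+\le r/2$. Since $P\varphi=0$, both expectations equal $r'/2$, where $r'=\min(r,P|\varphi|)$. Let $\psi$ be $\varphi$ clipped to $[-t_-,t_+]$. Then
\[
P\psi=0,\qquad P\{\psi(\varphi-\psi)\}=\tfrac r2(t_++t_-).
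\]
Every $g$ in the closed convex set $\mathcal K=\{g\in L^2(P):Pg=0,\ P|g|\le r\}$ has $P(\psi g)\le\frac r2(t_++t_-)$. So $\varphi-\psi$ is the projection of $\varphi$ onto $\mathcal K$. It follows that $\|\psi\|_2^2$ is differentiable in $\mathbf c$, with gradient $2\Cov_P(f,\psi)$.

Choose $\mathbf c$ to minimise $\sigma^2=\|\psi\|_2^2+|\mathbf c|^2/\tau^2$ subject to $v\cdot\mathbf c=a$. The Lagrange condition, and its inner product with $\mathbf c$, give
\begin{equation}\label{eq:lagrange}
\Cov_P(f,\psi)+\mathbf c/\tau^2=\lambda v,\qquad\lambda a=\sigma^2+\tfrac r2(t_++t_-).
\end{equation}
Since $|\mathbf c|\le\tau\sigma$, we have $\sup|\psi|/\sigma\le2M\tau\sqrt p$ and $\|\psi\|_*\le2\sigma$.

\emph{Step 2: the update when $\sigma<z$.} In this case $|\mathbf c|\le R$. Put $w_\pm=2(\mp\varphi-t_\mp)_+$, so that $Pw_\pm=r'$. Let $h=\pm\mathbf c$ with equal probability. Form $y^\pm$ by replacing each point of $y$, independently with probability $r'/\sqrt m$, by a draw from $w_\pm P/r'$. If $r'=0$, nothing is replaced. Define the test
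\[
W(\pm\mathbf c,y)=\pm\mathbf 1\{A(y^\pm)\ge v\cdot\theta_0\}.
\]
The replacements are random inputs of $W$, so Lemma \ref{lem:gain} applies to it. Since $r'\le r$ and $v\cdot\mathbf c=a$, the accuracy of $A$ shows that $W$ has mean at least $\frac12-\alpha$ under $P_h^{\otimes m}$.

Under $\tilde P_{\pm\mathbf c}$, the points of $y^\pm$ have laws $\tilde Q_\pm$ with densities
\[
d\tilde Q_\pm/dP=1+(\pm\varphi+w_\pm-r')/\sqrt m+\oo/\sqrt m .
\]
These differ by $(2\psi+\oo)/\sqrt m$. The log-likelihood ratio of $\tilde Q_+^{\otimes m}$ to $\tilde Q_-^{\otimes m}$ is thus a sum of IID terms bounded by $\Lambda^c/\sqrt m$. Under the two laws it has mean $\pm2\|\psi\|_2^2+\oo$ and variance $4\|\psi\|_2^2+\oo$. If $\|\psi\|_2\ge\eps$, the Berry--Esseen theorem gives
\[
\TV(\tilde Q_+^{\otimes m},\tilde Q_-^{\otimes m})=2\Phi(\|\psi\|_2)-1+\oo\le1-2\alpha-4\eps+\oo .
\]
If $\|\psi\|_2<\eps$, Pinsker's inequality bounds the distance by $2\eps\le1-2\alpha-4\eps$. In both cases $W$ has mean at most $\frac12-\alpha-2\eps+\oo$ under $\tilde P_h^{\otimes m}$. By Lemma \ref{lem:gain}, the direction it generates has expected gain at least $\delta$.

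\emph{Step 3: the update when $\sigma\ge z$.} Let $\mathbf e=L\psi-\Cov_P(f,\psi)$. If $|\mathbf e|>\delta\sigma$, use the direction $\mathbf e\psi/(|\mathbf e|\sigma)$. It satisfies the conditions of Lemma \ref{lem:regret} and has gain $|\mathbf e|/\sigma>\delta$. Otherwise stop.

By Lemma \ref{lem:regret}, the expected number of updates among the first $N$ rounds is at most $\eps N$. Some run therefore stops, with
\[
\sigma\ge z,\qquad|\mathbf e|\le\delta\sigma .
\]

\emph{Step 4: accuracy.} For this run, set $\psi_*=\psi/\lambda$ and $c_0=r(t_+-t_-)/(2\lambda\sqrt m)$. By \eqref{eq:lagrange},
\begin{equation}\label{eq:length}
\frac{z\sigma}\lambda+\frac{r(t_++t_-)}{2\lambda}\le a,
\end{equation}
and in particular $\sigma/\lambda\le3a$. For $|h|\le B$, equations \eqref{eq:L2} and \eqref{eq:lagrange} give
\[
|\sqrt m\,P_h\psi-\lambda v\cdot h|\le(2\eta+B\delta+B/\tau)\sigma\le\eps\sigma .
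\]
Dividing by $\lambda$ proves (i).

Let $\QQ$ be any contamination of $P_h$ at level $r/\sqrt m$. As $-t_-\le\psi\le t_+$ everywhere, the bias of the estimator in (ii), multiplied by $\sqrt m$, is at most
\[
\frac{r(t_++t_-)}{2\lambda}+3\eps a+\frac{B^2}{\sqrt m}\le\frac{r(t_++t_-)}{2\lambda}+4\eps a
\]
in absolute value. The function $\psi/\sigma$ is bounded by $\Lambda^c$, and by \eqref{eq:lip} its variance under $\QQ$ is at most $1+\oo$. Hence each of the events $\pm\sqrt m(\QQ^m-\QQ)\psi\ge z\sigma$ has probability at most $\alpha+3\eps$. This follows from the Berry--Esseen theorem if that variance exceeds $\eps^3$, and from Chebyshev's inequality otherwise. Together with \eqref{eq:length}, this proves (ii). \qed

\section{Proofs for the Examples}\label{app:models}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
For measurable $w$ with values in $[0,1]$, let $w_\sigma(x)=\EE w(x+\sigma Z)$. Its $j$th derivative in a unit direction $v$ is $\sigma^{-j}\EE[w(x+\sigma Z)\mathrm{He}_j(v\cdot Z)]$, where $\mathrm{He}_j$ is the Hermite polynomial. Thus $\|\nabla^jw_\sigma\|\le\sqrt{j!}\,\sigma^{-j}$. Take $\mu_w(\theta)=\int w_\sigma(G_\theta(u))\,\mathbb U(du)$, and apply the chain rule and dominated convergence. A transformation of the data only replaces $w$ by another measurable function.
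\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fast}]
Fix all inputs of a program except one. By induction on its operations, its output is piecewise polynomial in the remaining input, with degree and number of pieces bounded in terms of its size. If $w$ has size at most $Sm^5$ and values in $[0,1]$, its total variation in the second input is therefore at most a number $\Upsilon$ depending only on $Sm^5$.

The third coordinate of an observation is uniform. Given it, $u$ is uniform on $K$ points, one in each interval $[j/K,(j+1)/K)$. So $\PP_\theta w$ is within $\Upsilon/K$ of
\[
\mu_w(\theta)=\EE\int_0^1\!\!\int_0^1w(\theta+Z,s,t)\,ds\,dt .
\]
As in the previous proof, the second and third derivatives of $\mu_w$ are at most $\sqrt6<3$ in absolute value. Any $K\ge\Upsilon m^2$ suffices.
\end{proof}

\end{document}
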